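# Averaged Stochastic Splitting: Matching the Batch Solution with Multiple Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a streaming splitting method for monotone inclusions can reproduce the solution of the full empirical problem. The method uses one sample and one resolvent of each set-valued operator per iteration. Assume a constraint qualification, a nonsingular noise covariance, and smoothness of the sampled operator at the solution. Then the last iterate lies within $o_P(k^{-1/2})$ of the batch solution whenever the latter is $\sqrt k$-consistent. Strong monotonicity, an active manifold, strict complementarity and unique multipliers are not required. For strongly monotone problems with a known sample size $K$, a staged variant comes within $O(\log K/K)$ of the batch solution. We prove that no method can improve this order.

## 1 Introduction

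Regularized learning problems and constrained convex-concave games can be written as

$$\text{find } z\in\mathbb R^d \text{ such that } 0\in\sum_{i=1}^n A_i(z)+B(z).\tag{1}$$

Each $A_i$ is maximal monotone and is accessed through its resolvent. The operator $B$ is monotone and $L$-Lipschitz, and is observed with noise.

Johnstone, Eckstein, Flynn and Yoo [1] introduced stochastic projective splitting (SPS) for (1). They proved almost-sure convergence and an $O(K^{-1/4})$ bound on the averaged squared residual, and asked how much better a splitting method can do. The worst-case rate for stochastic monotone problems is now known to be $1/K$ up to logarithms [2–5].

A worst-case rate does not say what is lost, on a given problem, by handling samples and regularizers one at a time. The natural benchmark is the *batch solution*, which stores all samples and solves the empirical problem exactly. For smooth problems, averaged stochastic approximation matches it to first order [6]. Nonsmooth extensions [7, 8] assume an active manifold and strict complementarity.

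Averaging can fail without these assumptions. Let $A_1$ be the normal cone map of $[0,\infty)$, let $B(z)=z$, and use standard Gaussian noise. The batch solution is of order $k^{-1/2}$, and is exactly zero with probability $1/2$. Now start the projected iteration at zero with stepsizes $k^{-a}$, where $1/2<a<1$. It dominates the positive part of the unprojected iteration, a centered Gaussian with variance of order $k^{-a}$. Its average therefore has mean at least of order $k^{-a/2}$.

**Contributions.** We average the forward steps *before* applying the resolvents, and choose the query points so that their mean is the current iterate. This gives the following results.

- A single-loop, fully split method matches the batch solution to first order, including its possibly non-Gaussian limit law (Theorems 1 and 2). Its stability hypothesis is necessary for the batch solution itself to be $\sqrt k$-consistent.
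- The method identifies active sets in finite time at nondegenerate solutions. With one semialgebraic regularizer, it selects the batch solution's active set with probability tending to one, even at degenerate solutions.
- In the strongly monotone case, the best achievable distance to the batch solution is $\Theta(\log K/K)$ (Theorems 3 and 4).

**Scope.** Our results concern stable solutions and do not improve the worst-case bounds over all monotone problems. As in SPS, $B$ may be queried outside the constraints.

## 2 Background on Monotone Inclusions

**Fundamentals.** Write $A=\sum_iA_i$, $T=A+B$ and $J_A=(I+A)^{-1}$. We assume throughout that (1) has a solution $z^*$. A *multiplier* is a family $y_i^*\in A_i(z^*)$ with sum $-B(z^*)$. We use two facts about finite-dimensional operators.

- **(F1)** A monotone operator has at most one value at almost every point. A maximal one is differentiable almost everywhere in the interior of its domain [9].
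- **(F2)** A maximal monotone operator has closed graph. It is locally bounded at interior points of its domain, which include all points where it has exactly one value [10, Cor. 12.38].

**Regularity conditions.** Each theorem states which of the following it needs.

- **(A1) Qualification.** $A$ is maximal monotone. On every bounded subset of its graph, the decompositions $a=\sum_iy_i$ with $y_i\in A_i(z)$ can be chosen bounded.
- **(A2) Stability.** There are $\kappa,\varepsilon>0$ such that $h\in T(z)$ and $\|h\|\le\varepsilon$ imply $\|z-z^*\|\le\kappa\|h\|$.
- **(A3) Smoothness at the solution.** For some matrix $B'$ and constant $H$, we have $\|B(z)-B(z^*)-B'(z-z^*)\|\le H\|z-z^*\|^2$ for all $z$.

Condition (A1) is automatic for $n=1$. It also follows from the usual condition that some point $x_0$ satisfies

$$x_0\in\operatorname{dom}A_1\cap\bigcap_{i\ge2}\operatorname{int}\operatorname{dom}A_i.\tag{2}$$

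Maximality is then classical [10, Ch. 12]. For boundedness, apply monotonicity of $A_1$ at $x_0$ and of each other $A_i$ at $x_0+ry_i/\|y_i\|$, with a small fixed $r>0$. Adding these inequalities gives

$$\sum_i\|y_i\|\le C(1+\|z\|^2+\|a\|^2).\tag{3}$$

**The batch solution.** In the *sampling model*, the $j$th oracle call at a point $q$ returns $B(q,\zeta_j)$. The $\zeta_j$ are i.i.d. and $\mathbb EB(q,\zeta)=B(q)$. Each $B(\cdot,\zeta)$ is $\ell(\zeta)$-Lipschitz with $\mathbb E\ell^2<\infty$, and $B(z^*,\zeta)$ has finite covariance $\Sigma$.

A *batch solution* is a random sequence $\hat z^k$ that converges to $z^*$ in probability and, with probability tending to one, satisfies

$$0\in A(\hat z^k)+\frac1k\sum_{j\le k}B(\hat z^k,\zeta_j).$$

**Identification.** Following [11], a set $\mathcal M_i$ is *identifiable* at $(z^*,y_i^*)$ if every nearby point $(x,y)$ of the graph of $A_i$ has $x\in\mathcal M_i$. For the $\ell_1$ norm under strict complementarity, the vectors with the same support as $z^*$ form such a set.

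## 3 The Averaging Framework

**Primal-dual coordinates.** Given $y_i\in A_i(x_i)$ for $i=1,\dots,n$, put

$$z=\frac1n\sum_ix_i,\qquad a=\sum_iy_i,\qquad u_i=x_i-z,\qquad w_i=y_i-\frac an.$$

Let $p=(z,w)$ and $v=(a,u)$. Both belong to $\mathcal P=\{(z,w):\sum_iw_i=0\}$. For two such families,

$$\langle p-p',v-v'\rangle=\sum_i\langle x_i-x_i',y_i-y_i'\rangle\ge0.\tag{4}$$

The relation $p\mapsto v$ is a rescaled partial inverse of $A_1\times\dots\times A_n$, so it is maximal monotone on $\mathcal P$ [12]. A solution and a multiplier give $p^*=(z^*,w^*)$ and $v^*=(-B(z^*),0)$.

**Undoing an average.** Any sequence $g^k$ is the running mean of $\tilde g^k=kg^k-(k-1)g^{k-1}$. Write $\Delta g^k=g^k-g^{k-1}$. We use the weighted form of Welford's identity [13].

**Lemma 1.** *Let $g^s,h^s$ be the running means of $\tilde g^s,\tilde h^s$ with weights $b_s>0$ whose partial sums are $N_s$. Then*

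$$b_s\langle\tilde g^s,\tilde h^s\rangle=N_s\langle g^s,h^s\rangle-N_{s-1}\langle g^{s-1},h^{s-1}\rangle+\frac{N_sN_{s-1}}{b_s}\langle\Delta g^s,\Delta h^s\rangle.$$

*Proof.* Substitute $b_s\tilde g^s=N_sg^s-N_{s-1}g^{s-1}$, do the same for $h$, and expand. ∎

When the *means* lie on a monotone graph, the last term is nonnegative and the other terms telescope. The unaveraged sequences can then play the role of graph points in a convergence proof.

## 4 Proposed Method

**Algorithm 1 (Averaged Stochastic Splitting).** Choose $f^0\in\mathbb R^d$ and set $z^0=y_i^0=w_i^0=0$. For $k=1,2,\dots$ and $i=1,\dots,n$, compute

$$
\begin{aligned}
t_i^k&=\Big(1-\frac1k\Big)\big(z^{k-1}+\tau_ky_i^{k-1}-\lambda_kw_i^{k-1}\big)+\frac1kf^{k-1},\\
x_i^k&=J_{\tau_kA_i}(t_i^k),\qquad y_i^k=(t_i^k-x_i^k)/\tau_k,\\
z^k&=\frac1n\sum_jx_j^k,\qquad w_i^k=y_i^k-\frac1n\sum_jy_j^k,\\
q^k&=kz^k-(k-1)z^{k-1},\qquad r^k=B(q^k)+\epsilon^k,\\
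f^k&=q^k-\alpha_{k+1}\big(r^k+\nu_k(q^k-z^k)\big).
\end{aligned}
$$

The method stores $O(n)$ vectors. If all $A_i$ and $\nu_k$ are zero, it is Polyak–Ruppert averaging. The $\nu_k$ term damps rotation in $B$, and the $\lambda_k$ term controls the dual variables.

**Noise assumptions.** Let $\mathbb E_k$ denote expectation given everything before the $k$th oracle call. If that call is made at $q$, we assume

$$\mathbb E_k\epsilon^k=0,\qquad \mathbb E_k\|\epsilon^k\|^2\le\sigma^2(1+\|q-z^*\|^2).\tag{5}$$

This covers the variance bound of [1] and the sampling model. Put $\bar\epsilon^k=k^{-1}\sum_{j\le k}\epsilon^j$.

**Stepsize choices.** The parameters do not depend on $B$ or the noise:

$$\alpha_k=k^{-0.6},\quad \nu_k=k^{-0.05},\quad \tau_k=n\alpha_k,\quad \theta_k=\alpha_k\nu_k,\quad \lambda_k=\theta_k\tau_k=nk^{-1.25}.$$

**A variant for a known sample size.** Suppose that $B$ is $\mu$-strongly monotone, and set

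$$\alpha=\mu/L^2,\qquad \chi=\mu^2/L^2,\qquad \eta=\chi/20,\qquad k_0=\lceil(1+\alpha^2\sigma^2)/\eta^2\rceil.$$

Starting from $N=K$, repeatedly subtract $\lfloor\eta\min\{N,K+k_0-N\}\rfloor$ until $N\le k_0$. List the visited values as $N_0<\dots<N_S=K$. The batch sizes $b_0=N_0$ and $b_s=N_s-N_{s-1}$ grow geometrically after the first batch, and then *shrink* geometrically.

**Algorithm 2.** Choose $z^0=q^0$. At every stage $s$, let $r^s$ be the mean of $b_s$ oracle calls at $q^s$, and put $f^s=q^s-\alpha r^s$. Set $t^0=f^0$. For $s=1,\dots,S$:

1. Find $z^s$ with $\|z^s-J_{\alpha A}(t^{s-1})\|\le1/K$.
2. Set $q^s=z^{s-1}+(N_s/b_s)(z^s-z^{s-1})$.
3. Set $t^s=t^{s-1}+(b_s/N_s)(f^s-t^{s-1})$.

Return $z^S$. Appendix C.3 carries out step 1 using the individual resolvents.

## 5 Main Theoretical Results

We use the residual of [1],

$$R_k=\sum_i\|z^k-x_i^k\|^2+\|\rho^k\|^2,\qquad \rho^k=B(z^k)+\sum_iy_i^k.$$

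Also define $\check z^k=J_A(z^k+\sum_iy_i^k)$ when $A$ is maximal. This point equals $z^k$ if $n=1$. Otherwise it can be computed by one resolvent of the sum, with no further samples.

**Theorem 1.** *Run Algorithm 1 under (5).*

*(a) Almost surely, $z^k$ is bounded and $R_k\to0$. If the solution and its multiplier are unique, then $(x_i^k,y_i^k)\to(z^*,y_i^*)$ almost surely. In that case $x_i^k$ eventually stays in any given identifiable set.*

*(b) Under (A1)–(A3), $z^k\to z^*$ almost surely and*

$$\rho^k=-\bar\epsilon^k+o_P(k^{-1/2}).$$

*The points $x_i^k$ and $\check z^k$ are within $o_P(k^{-1/2})$ of $z^k$, and $T(\check z^k)$ contains a vector $\check h^k=-\bar\epsilon^k+o_P(k^{-1/2})$.*

**Proof sketch.** Lemma 1 yields a quasi-Fejér inequality for the query points. We use it first to obtain convergence, and again to show that their mean squared error is $o(k^{-1/2})$. Their mean is exactly $z^k$, so the first-order errors in $B$ cancel. No expansion of the $A_i$ is needed, because $(x_i^k,y_i^k)$ lies exactly on the graph. Appendix A gives the proof.

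**Theorem 2.** *In the sampling model, assume (A1), (A3) and $\Sigma\succ0$, and let $\hat z^k$ be a batch solution. Then $\hat z^k-z^*=O_P(k^{-1/2})$ if and only if (A2) holds. In that case, Algorithm 1 has the following properties.*

*(a) $\sqrt k\,(z^k-\hat z^k)\to0$ in probability. Also, $kR_k$ converges in law to $\|\xi\|^2$, where $\xi\sim N(0,\Sigma)$.*

*(b) If $A$ has a semialgebraic graph and $\mathcal M$ is a semialgebraic set, the probability that exactly one of $\check z^k$ and $\hat z^k$ lies in $\mathcal M$ tends to zero.*

Part (b) covers supports, sign patterns, ranks and active constraints.

The hypotheses also hold for almost every problem in the following sense. Suppose that (A1) holds and $B$ has a Lipschitz Jacobian. By (F1), $T^{-1}$ has a derivative $D$ at almost every interior point $h$ of the range of $T$. The problem with $B-h$ in place of $B$ then satisfies (A2). In the sampling model, Theorem 1(b) and (19) below give it the limit law $N(0,D\Sigma D^\top)$.

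**Convergence rate.** For strongly monotone $B$, let $\bar z^K=T^{-1}(-\bar\epsilon^K)$. When $B(z,\zeta)=B(z)+\zeta$, this is exactly the batch solution.

**Theorem 3.** *Let $A$ be maximal monotone and $B$ be $\mu$-strongly monotone. Assume (A3) and (5). For $K\ge8k_0$, Algorithm 2 uses $K$ samples and $O(\log K)$ stages, and*

$$\mathbb E\|z^S-\bar z^K\|\le C\,\frac{\sqrt{\log K}+H\log K}{K}.$$

*The constant depends only on $\mu$, $L$, $\sigma$ and $\|z^0-z^*\|$. In the sampling model, every batch solution satisfies $z^S-\hat z^K=O_P(\log K/K)$. Under (2), an expected $O(K\log K)$ resolvent evaluations of each $A_i$ suffice, with a constant depending on the problem.*

The displayed bound is uniform in the dimension and in the regularizers. Its order is optimal, even in one dimension with no regularizer.

**Theorem 4.** *Let $d=1$ and $A=0$, with independent $N(0,1)$ noise. There is $c>0$ such that the following holds for all large $K$. For every adaptive, possibly randomized method that makes $K$ oracle calls and returns $z$, there is an operator $B$ with $1/2\le B'\le2$, $|B''|\le2$ and a zero in $[-1,1]$ for which*

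$$\mathbb E|z-\bar z^K|\ge c\,\frac{\log K}{K}.$$

## 6 Related Work

King and Rockafellar [14] derived the generally non-Gaussian limit laws of batch solutions to generalized equations. Lee and Wright [15] proved manifold identification for dual averaging.

The closest streaming results are [7] and [8]. Duchi and Ruan [7] obtained identification and optimal covariance for constrained optimization, adding Riemannian steps for curved constraints. Davis, Drusvyatskiy and Jiang [8] proved asymptotic normality and optimality of averaged forward-backward methods when the solution map is smooth. For monotone problems, Theorem 2 removes their nondegeneracy assumptions and allows any number of separately processed operators. SPS also identifies sets that are identifiable at its limit, since its primal-dual iterates converge.

Single-pass methods that compete with the batch risk on smooth unconstrained problems appear in [16, 17]. They evaluate each sample at two points. For methods with one evaluation per sample, [18] obtains a remainder of order $K^{-3/4}$ in root mean square. Theorem 3 gives order $\log K/K$ in mean, with arbitrary regularizers.

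Several ingredients come from earlier work:

- Querying at an extrapolated point is the implicit gradient transport of Arnold et al. [19].
- The splitting step is based on Spingarn's method [12], a special case of projective splitting [20].
- Using monotonicity at consecutive iterates with quadratic weights is familiar from the Halpern iteration [21].
- The inner solver adapts the acceleration of Chambolle and Pock [22].
- The logarithm in Theorem 4 reflects the logarithmic design cost studied by Lai and Robbins [23].

## 7 Conclusions and Future Work

At a stable solution of a qualified problem with smooth $B$, streaming and full splitting cost nothing to first order. Under strong monotonicity, the remaining distance to the batch solution has exact order $\log K/K$.

We have not established that order without strong monotonicity or without knowing $K$. For $n\ge2$, agreement of active sets at degenerate solutions requires the extra resolvent defining $\check z^k$. The exponents in Algorithm 1 were chosen to simplify the proof, and we have not tested its finite-sample performance.

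## References

1. P. R. Johnstone, J. Eckstein, T. Flynn, S. Yoo. Stochastic projective splitting: solving saddle-point problems with multiple regularizers. arXiv:2106.13067.
2. L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
3. A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.
4. Y. Ji, G. Lan, J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.
5. T. Yoon, N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.
6. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
7. J. C. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
8. D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 2024.
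9. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 1976.
10. R. T. Rockafellar, R. J-B Wets. *Variational Analysis*. Springer, 1998.
11. D. Drusvyatskiy, A. S. Lewis. Optimality, identifiability, and sensitivity. *Math. Program.*, 2014.
12. J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 1983.
13. B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962.
14. A. J. King, R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.*, 1993.
15. S. Lee, S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.
16. R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
17. C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.
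18. M. Sheshukova et al. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. *ICLR*, 2025.
19. S. Arnold et al. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.
20. J. Eckstein, B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.*, 2009.
21. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.
22. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
23. T. L. Lai, H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.*, 1979.
24. H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
25. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

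## A Proof of Theorem 1

Translate so that $z^*=0$, and use the coordinates of Section 3. Then $\tilde p^k=(q^k,\tilde w^k)$. All iterates are square integrable, by induction. Constants $C$ are deterministic. In almost-sure bounds, the constant in $O(\cdot)$ may be random.

We use the Robbins–Siegmund theorem [24]. If nonnegative adapted sequences satisfy

$$\mathbb E_kY_{k+1}\le(1+\beta_k)Y_k+\xi_k-\zeta_k$$

and $\sum(\beta_k+\xi_k)<\infty$ almost surely, then almost surely $Y_k$ converges and $\sum\zeta_k<\infty$.

### A.1 The basic recursion

Split $x_i^k+\tau_ky_i^k=t_i^k$ into its mean over $i$ and the deviations from that mean. This gives $q^k+\alpha_k\tilde a^k=f^{k-1}$ and

$$ku^k=-\tau_k\tilde w^k-(k-1)\lambda_kw^{k-1}=-(\tau_k-\lambda_k)\tilde w^k-k\lambda_kw^k.\tag{6}$$

Let $M_k=\operatorname{diag}(\alpha_k^{-1}I,\tau_kI)$. Using the first form of (6) at $k+1$ and the second at $k$, we obtain

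$$M_{k+1}(\tilde p^{k+1}-\tilde p^k)+\tilde v^{k+1}=-G^k,\qquad G^k=\big(r^k+\nu_k(q^k-z^k),\ \lambda_k'\tilde w^k-\lambda_k''w^k\big).$$

Here, with $c=5/4$,

$$\lambda_k'=\lambda_k+\tau_{k+1}-\tau_k=(1+o(1))\lambda_k,\qquad \lambda_k''=k(\lambda_k-\lambda_{k+1})=(c+o(1))\lambda_k.$$

Write $\|\cdot\|_k$ for the $M_k$-norm and $\|\cdot\|_{k,*}$ for its dual. For any $p,v\in\mathcal P$,

$$M_{k+1}(\tilde p^{k+1}-p)+(\tilde v^{k+1}-v)=M_{k+1}(\tilde p^k-p)-(G^k+v).$$

Take squared dual norms and discard the square of $\tilde v^{k+1}-v$:

$$
\begin{aligned}
&\tfrac12\|\tilde p^{k+1}-p\|_{k+1}^2+\langle\tilde p^{k+1}-p,\tilde v^{k+1}-v\rangle\\
&\qquad\le\tfrac12\|\tilde p^k-p\|_{k+1}^2-\langle\tilde p^k-p,G^k+v\rangle+\tfrac12\|G^k+v\|_{k+1,*}^2.
\end{aligned}\tag{7}
$$

Define

$$\phi_k=\langle p^k-p^*,v^k-v^*\rangle\ge0,\qquad E_k=\tfrac12\|\tilde p^k-p^*\|_k^2+k\phi_k,\qquad V_k=\tfrac12\|\tilde p^k-p^k\|_k^2.$$

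**Lemma 2.** *Fix $\beta>1/4$ and put $\mathcal L_{k+1}=k^{-\beta}(E_{k+1}+\frac c2k\lambda_k\|w^k\|^2)$. For all large $k$,*

$$\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-k^{-\beta-0.05}\langle q^k,q^k-z^k\rangle+Ck^{-\beta-0.4}(\|q^k\|^2+\|z^k\|^2)+Ck^{-\beta-0.6}.$$

*Proof.* Take $(p,v)=(p^*,v^*)$ in (7). By Lemma 1 and (4), the inner product on the left is at least $(k+1)\phi_{k+1}-k\phi_k$.

On the right, use monotonicity of $B$, assumption (5), and the bounds $\alpha_{k+1}^{-1}-\alpha_k^{-1}\le k^{-0.4}$ and $\tau_{k+1}\le\tau_k$. Bound the terms containing $w^*$ by $\lambda_k\|w^*\|x\le\theta_k\lambda_kx^2+\tau_k\|w^*\|^2$. The result is

$$
\begin{aligned}
\mathbb E_kE_{k+1}\le{}&E_k-\nu_k\langle q^k,q^k-z^k\rangle+Ck^{-0.4}(\|q^k\|^2+\|z^k\|^2)+C\alpha_k\\
&-\lambda_k\langle\tilde w^k,\tilde w^k-cw^k\rangle+o(\lambda_k)(\|\tilde w^k\|^2+\|w^k\|^2).
\end{aligned}\tag{8}
$$

Every sequence $g$ satisfies $\|g^{k-1}\|^2\ge\|g^k\|^2-\frac2{k-1}\langle g^k,\tilde g^k-g^k\rangle$. Hence, for fixed $\gamma$,

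$$\Delta\big(k^{1-\gamma}\|g^k\|^2\big)\le k^{-\gamma}\Big[2\langle g^k,\tilde g^k\rangle-(1+\gamma)\|g^k\|^2+\frac Ck(\|g^k\|^2+\|\tilde g^k\|^2)\Big].\tag{9}$$

Multiply (8) by $k^{-\beta}$, and add $cn/2$ times (9) with $g=w$ and $\gamma=\beta+c$. The dual terms add up to

$$k^{-\beta}\lambda_k\Big[-\|\tilde w^k-cw^k\|^2-\frac c2(1+\beta-c)\|w^k\|^2+o(1)(\|\tilde w^k\|^2+\|w^k\|^2)\Big].$$

Since $\beta>c-1$, this is nonpositive beyond a deterministic index. Finally, $k^{-\beta}E_k\le(k-1)^{-\beta}E_k$. ∎

### A.2 The averaged equation

Put $m_k^2=k^{-1}\sum_{j\le k}\|q^j\|^2$. Lemma 1 gives

$$\sum_{j\le k}\|q^j-z^k\|^2=k(m_k^2-\|z^k\|^2)=\sum_{j=2}^k\frac j{j-1}\|q^j-z^j\|^2.\tag{10}$$

Define

$$e^k=\frac1k\sum_{j<k}\epsilon^j,\qquad D_k=B(z^k)-\frac1k\sum_{j\le k}B(q^j),\qquad U_k=\frac1k\sum_{j<k}\nu_j(q^j-z^j).$$

Summing the primal recursion yields

$$\rho^k+e^k=D_k-U_k+\frac{a^1+B(q^k)}k+\frac1k\sum_{j<k}\frac{q^j-q^{j+1}}{\alpha_{j+1}}.$$

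Sum the last term by parts and use $\sum_{j\le k}j^{-0.4}\|q^j\|\le Ck^{0.6}m_k$. Then

$$\|\rho^k+e^k\|\le\|D_k\|+\|U_k\|+Ck^{-0.4}(\|q^k\|+m_k)+O(1/k).\tag{11}$$

We need two bounds on $U_k$:

$$\|U_k\|\le C\nu_km_k,\qquad \|U_k\|\le\nu_{k-1}\|z^{k-1}\|+\frac1k\sum_{j<k}\nu_j\|z^j\|.\tag{12}$$

The first follows from Cauchy–Schwarz and (10). The second follows by summation by parts, since $q^j-z^j=(j-1)\Delta z^j$.

### A.3 Proof of part (a)

Take $\beta=0.95$ and $Y_k=\mathcal L_k+\frac12\|z^{k-1}\|^2$. Combine Lemma 2 with (9) for $g=z$ and $\gamma=1$. Both $\|q^k\|$ and $\|z^k\|$ are at most $\|z^{k-1}\|+2\|q^k-z^k\|$. So, for large $k$,

$$\mathbb E_kY_{k+1}\le(1+Ck^{-1.35})Y_k-\frac{\|q^k-z^k\|^2}{2k}+Ck^{-1.55}.$$

Almost surely, then, $z^k$ is bounded and

$$\sum_k\frac{\|q^k-z^k\|^2}k<\infty,\qquad E_k=O(k^{0.95}),\qquad \lambda_k\|w^k\|^2=O(k^{-0.05}).$$

It follows that $\|q^k\|=O(k^{0.175})$ and, by (6), that $\|u^k\|=O(k^{-0.65})$. Kronecker's lemma and (10) give $m_k^2-\|z^k\|^2\to0$. Since $B$ is Lipschitz, $D_k\to0$.

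These bounds also give $\sum_kk^{-1.02}\mathbb E_k\|\epsilon^k\|^2<\infty$. By martingale convergence and Kronecker's lemma,

$$e^k=o(k^{-0.49})\quad\text{almost surely}.\tag{13}$$

Now (11) and (12) show that $\rho^k\to0$, so $R_k\to0$.

The operator $p\mapsto v+(B(z),0)$ is maximal monotone on $\mathcal P$, and its value at $p^k$ contains $(\rho^k,u^k)$. If its only zero is $p^*$, then (F2) applied to its inverse gives $p^k\to p^*$. This proves (a).

### A.4 Distance to the graph of the sum

From now on assume (A1)–(A3). Put $\delta_k=\|z^k-\check z^k\|$ and $\check a^k=z^k+a^k-\check z^k\in A(\check z^k)$. The pairs $(\check z^k,\check a^k)$ are almost surely bounded, so (A1) supplies bounded dual coordinates $\check w^k$. By (4),

$$\delta_k^2\le\langle u^k,w^k-\check w^k\rangle.$$

If $u=-\lambda w-g$ with $\lambda>0$, completing the square gives

$$\langle u,w-\check w\rangle\le\frac\lambda2\|\check w\|^2+\frac{\|g\|^2}{2\lambda}.$$

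By (6), we may take $\lambda=\lambda_k$ and $g=(\tau_k-\lambda_k)\tilde w^k/k$. We may also take $g=(\tau_k-\lambda_k)(\tilde w^k-w^k)/k$, with a coefficient $\lambda\in[\lambda_k,2\lambda_k]$. Since $k^2\theta_k=k^{1.35}$,

$$\delta_k^2\le O(k^{-1.25})+Ck^{-1.35}\min\{E_k,V_k\}.\tag{14}$$

In particular, $\delta_k\to0$. The vector $\check h^k=\check a^k+B(\check z^k)\in T(\check z^k)$ is within $(1+L)\delta_k$ of $\rho^k$. Thus (A2) gives, eventually,

$$\|z^k\|\le C(\|\rho^k\|+\delta_k).\tag{15}$$

Consequently $z^k\to0$ and $m_k\to0$ almost surely. As $z^k$ is the mean of the query points, the linear terms in (A3) cancel, and

$$\|D_k\|\le2Hm_k^2.\tag{16}$$

### A.5 A rate for the query points

Combining (11)–(16) with $m_k\to0$ shows that, almost surely for all large $k$,

$$\|z^k\|^2\le\tfrac1{10}(m_k^2+\|q^k\|^2)+k^{-1.3}E_k+k^{-0.98}.\tag{17}$$

Now take $\beta=0.42$ and define

$$Y_{k+1}=\mathcal L_{k+1}+\tfrac14k^{-0.47}\sum_{j\le k}\|q^j\|^2.$$

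The added term has increment at most $\frac14k^{-0.47}[(1+o(1))\|q^k\|^2-0.47m_k^2]$. Use Lemma 2 and $-\langle q,q-z\rangle\le\frac12(\|z\|^2-\|q\|^2)$. For large $k$ this gives

$$\mathbb E_kY_{k+1}\le Y_k+k^{-0.47}\Big[\|z^k\|^2-\tfrac1{10}(m_k^2+\|q^k\|^2)\Big]+Ck^{-1.02}.$$

We have $k^{-1.77}E_k\le k^{-1.35}Y_k$. The adapted sequence

$$k^{-0.47}\Big[\|z^k\|^2-\tfrac1{10}(m_k^2+\|q^k\|^2)-k^{-1.3}E_k\Big]_+$$

is almost surely summable by (17). Robbins–Siegmund therefore shows that $Y_k$ is bounded. Almost surely,

$$m_k^2=O(k^{-0.53}),\qquad E_k=O(k^{0.42}),\qquad \lambda_k\|w^k\|^2=O(k^{-0.58}).\tag{18}$$

Hence $\|q^k\|=O(k^{-0.09})$ and $\delta_k=O(k^{-0.465})$. By (11) and (15),

$$\|z^k\|\le O(k^{-0.465})+C\|U_k\|.$$

If $z^k=O(k^{-\gamma})$ with $0\le\gamma\le0.465$, the second bound in (12) gives $U_k=O(k^{-\gamma-0.05})$. Starting at $\gamma=0$ and repeating finitely often, we obtain, almost surely,

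$$z^k=O(k^{-0.465}),\qquad U_k=O(k^{-0.515}),\qquad \rho^k=O(k^{-0.49}).$$

### A.6 Finishing the proof

Apply (7) with $(p,v)=(p^k,v^k)$. By (4), its left side is at least $V_{k+1}$. By (6), the two components of $G^k+v^k$ are

$$B(q^k)-B(z^k)+\nu_k(q^k-z^k)+\rho^k+\epsilon^k$$

and

$$(1+o(1))\lambda_k(\tilde w^k-w^k)+O(\lambda_k)w^k,$$

with deterministic scalar coefficients. Moreover,

$$\nu_k\|q^k-z^k\|^2+\lambda_k\|\tilde w^k-w^k\|^2=2\theta_kV_k.$$

The change of norm costs at most $V_k/k=o(\theta_k)V_k$, and $\alpha_k=o(\nu_k)$. Monotonicity of $B$ and Young's inequality now give, for large $k$,

$$\mathbb E_kV_{k+1}\le(1-\theta_k)V_k+CX_k,\qquad X_k=\frac{\|\rho^k\|^2}{\nu_k}+\lambda_k\|w^k\|^2+\alpha_k(1+\|q^k\|^2).$$

Section A.5 shows that $X_k=O(k^{-0.58})$ almost surely. Let $\Omega_k$ be the event that $X_j\le Mj^{-0.58}$ for all $j\le k$. These events are adapted and decreasing, so

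$$\mathbb E[V_{k+1}1_{\Omega_{k+1}}]\le(1-\theta_k)\mathbb E[V_k1_{\Omega_k}]+CM\theta_kk^{0.07}.$$

By induction, $\mathbb E[V_k1_{\Omega_k}]=O(k^{0.07})$. The probability of $\bigcap_k\Omega_k$ tends to one as $M\to\infty$. Thus $V_k=O_P(k^{0.07})$.

It follows that $\|q^k\|\le\|z^k\|+\sqrt{2\alpha_kV_k}=O_P(k^{-0.265})$. Equations (11) and (14) now give

$$\rho^k+e^k=O_P(k^{-0.515}),\qquad \delta_k=O_P(k^{-0.625}).$$

Finally, $\bar\epsilon^k-e^k=\epsilon^k/k=O_P(1/k)$ and $u^k=O(k^{-0.65})$. This proves (b). ∎

## B Proof of Theorem 2

Again take $z^*=0$. Let $\Xi_k(z)=k^{-1}\sum_{j\le k}B(z,\zeta_j)-B(z)$. We use two standard facts for Lipschitz parametric classes [25, Example 19.7, Lemma 19.24, Cor. 19.35]:

- If $z_k\to0$ in probability, then $\Xi_k(z_k)-\Xi_k(0)=o_P(k^{-1/2})$.
- $\mathbb E\sup_{\|z\|\le\delta}\|\Xi_k(z)-\Xi_k(0)\|\le C\delta/\sqrt k$.

Put $\hat h^k=-\Xi_k(\hat z^k)$. On the event that $\hat z^k$ fails to solve the empirical inclusion, replace both vectors by zero. Then $\hat h^k\in T(\hat z^k)$ and $\hat h^k=-\Xi_k(0)+o_P(k^{-1/2})$. In particular, $\sqrt k\,\hat h^k$ converges in law to $N(0,\Sigma)$. Let $\Gamma_k$ be the graph of $T$ scaled by $\sqrt k$.

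**Stability is necessary and sufficient.** Condition (A2) immediately gives $\hat z^k=O_P(k^{-1/2})$. Conversely, suppose that $\sqrt k\,\hat z^k$ is tight. Take a finite $1/4$-net of the unit sphere. The ball of radius $1/4$ about each net point has positive limiting probability under $\sqrt k\,\hat h^k$. Hence there is $M$ such that, for all large $k$ and every unit vector $e$, the set $\Gamma_k$ contains a pair $(x',h')$ with $\|x'\|\le M$ and $\|h'-e\|\le1/2$.

Let $(x,h)\in\Gamma_k$ with $x\ne0$ and $\|h\|\le1/4$, and choose $e=x/\|x\|$. Then

$$0\le\langle h'-h,x'-x\rangle\le2M-\|x\|/4,$$

so $\|x\|\le8M$. For a small nonzero $h\in T(z)$, the choice $k=\lfloor1/(16\|h\|^2)\rfloor$ gives $\|z\|\le64M\|h\|$. For $h=0$, let $k\to\infty$. This proves (A2).

**Part (a).** The difference $\bar\epsilon^k-\Xi_k(0)$ is an average of martingale differences. Their conditional variances sum to at most $km_k^2\,\mathbb E\ell^2$, which is $O(k^{0.47})$ almost surely by (18). Stopping before this sum exceeds $\sqrt k$ and applying Chebyshev's inequality gives

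$$\bar\epsilon^k=\Xi_k(0)+o_P(k^{-1/2}).\tag{19}$$

Theorem 1(b) now gives the limit of $kR_k$. It also gives $\check h^k-\hat h^k=o_P(k^{-1/2})$.

By (A2), $\sqrt k\,(\check z^k,\check h^k,\hat z^k,\hat h^k)$ is tight. Every subsequence has a further subsequence along which this vector converges in law to some $(X,\xi,X',\xi)$ with $\xi\sim N(0,\Sigma)$. We may also assume that $\Gamma_k$ converges to a set $\Gamma$ in the Painlevé–Kuratowski sense [10, Thm. 4.18]. This limit is monotone.

By Skorokhod representation, $(X,\xi)$ and $(X',\xi)$ lie in $\Gamma$ almost surely. Since $\xi$ has a density, (F1) applied to $\Gamma^{-1}$ gives $X=X'$ almost surely. Hence $\sqrt k\,(\check z^k-\hat z^k)\to0$ in probability, and Theorem 1(b) completes (a).

**Part (b).** The operator $T_0(z)=A(z)+B(0)+B'z$ is monotone and semialgebraic. By (A3), there are $h_1^k\in T_0(\check z^k)$ and $h_2^k\in T_0(\hat z^k)$, both equal to $-\Xi_k(0)+o_P(k^{-1/2})$.

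The sets $\mathcal V=T_0(\mathcal M)$ and $\mathcal V'=T_0(\mathbb R^d\setminus\mathcal M)$ are semialgebraic. Their intersection is null by (F1). So $\partial\mathcal V\cup(\mathcal V\cap\mathcal V')$ is a null semialgebraic set, and it lies in the zero set of a nonzero polynomial $P$. If exactly one of $\check z^k,\hat z^k$ lies in $\mathcal M$, then $P$ vanishes somewhere on the segment $[h_1^k,h_2^k]$.

Let $P_0$ be the nonzero homogeneous part of $P$ of lowest degree $m$. The minimum of $k^{m/2}|P|$ on that segment converges in law to $|P_0(\xi)|$, which is almost surely positive. This proves (b). ∎

## C Proof of Theorem 3

### C.1 The batch sizes

For $s\ge1$, put $l_s=\min\{N_s,K+k_0-N_s\}\ge k_0$ and $W_s=N_sN_{s-1}/b_s$. Since $\eta^2k_0\ge1$,

$$(1-\eta)\eta l_s\le b_s\le\eta l_s,\qquad N_{s-1}\ge(1-\eta)N_s,\qquad l_s\le(1+\eta)l_{s+1}.$$

Therefore $W_{s+1}\le(1-\eta)^{-4}W_s$. The sequence $l_s$ rises and then falls geometrically, so $S\le C\log K$ and $\sum_s1/b_s\le C$. We also have

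$$\sum_sW_s\le CK^2,\qquad W_1\le C,\qquad \min_{s\ge0}b_s\ge\frac{\eta k_0}2,\qquad W_S\ge\frac{K^2}{2\eta k_0}\ge\frac{4K}\eta.$$

### C.2 The error bound

The map $F=I-\alpha B$ is $\sqrt{1-\chi}$-Lipschitz. Put $t^*=F(z^*)$, so that $z^*=J_{\alpha A}(t^*)$. The points $z^s$ and $t^s$ are the weighted running means of $q^s$ and $f^s$. Lemma 1 gives

$$
\begin{aligned}
Q&:=\sum_{s=0}^Sb_s\|q^s-z^*\|^2=K\|z^S-z^*\|^2+\sum_{s=1}^SW_s\|\Delta z^s\|^2,\\
P&:=\sum_{s=0}^Sb_s\|f^s-t^*\|^2=K\|t^S-t^*\|^2+\sum_{s=1}^SW_s\|\Delta t^s\|^2.
\end{aligned}
$$

Nonexpansiveness of the resolvent lets us compare these sums term by term:

$$\|\Delta z^{s+1}\|\le\|\Delta t^s\|+\frac2K,\qquad \|z^S-z^*\|\le\|t^S-t^*\|+\|\Delta t^S\|+\frac1K.$$

Use $(x+y)^2\le x^2/(1-\eta)+y^2/\eta$ and Section C.1 to obtain

$$Q+\tfrac12W_S\|\Delta t^S\|^2\le(1-\eta)^{-5}P+W_1\|\Delta z^1\|^2+C.\tag{20}$$

Here $\mathbb E\|\Delta z^1\|^2\le C$, because $\|\Delta z^1\|\le\|t^0-t^*\|+\|z^0-z^*\|+1$.

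Each $q^s$ is fixed before its batch is drawn. Hence (5) and the choice of $k_0$ give

$$\mathbb EP\le(1-\chi)\mathbb EQ+\alpha^2\sigma^2\sum_{s=0}^S(1+\mathbb E\|q^s-z^*\|^2)\le\Big(1-\frac{3\chi}4\Big)\mathbb EQ+C\log K.$$

Since $(1-\eta)^{-5}(1-3\chi/4)\le1-\chi/2$ and $\mathbb EQ<\infty$, inequality (20) yields

$$\mathbb EQ+\mathbb EP+K^2\,\mathbb E\|\Delta t^S\|^2\le C\log K.\tag{21}$$

As in (16), the linear terms of $B$ cancel, so $\|t^S-F(z^S)+\alpha\bar\epsilon^K\|\le2\alpha HQ/K$. The map $z\mapsto J_{\alpha A}(F(z)-\alpha\bar\epsilon^K)$ is a contraction with fixed point $\bar z^K$. Therefore

$$\big(1-\sqrt{1-\chi}\big)\|z^S-\bar z^K\|\le\frac1K+\|\Delta t^S\|+\frac{2\alpha HQ}K.$$

Taking expectations and using (21) proves the displayed bound of the theorem.

In the sampling model, $\mathbb E\|\bar\epsilon^K-\Xi_K(z^*)\|^2\le\mathbb E\ell^2\,\mathbb EQ/K^2$. Strong monotonicity gives (A2), so $\hat z^K-z^*=O_P(K^{-1/2})$. The second fact in Appendix B then gives $\Xi_K(\hat z^K)-\Xi_K(z^*)=O_P(1/K)$. As $T^{-1}$ is $1/\mu$-Lipschitz,

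$$\hat z^K-\bar z^K=O_P(\sqrt{\log K}/K).$$

### C.3 Splitting the resolvent

To compute $\hat x=J_{\alpha A}(t)$, put $A_i'(x)=\alpha A_i(x)+(x-t)/n$. A resolvent of $A_i'$ costs one resolvent of $A_i$. Let $\hat w$ be a multiplier for the zero $\hat x$ of $\sum_iA_i'$.

Start from $(z,w)=(t,0)$. At step $j$, set $\gamma_j=j/2$ and $\tau=n/\gamma_j$, and solve

$$x_i+\tau y_i=z+\tau w_i,\qquad y_i\in A_i'(x_i).$$

Define the new pair $p^+=(z^+,w^+)$ as in Section 3. Then $v^+=\operatorname{diag}(\gamma_jI,\tau I)(p-p^+)$. Strong monotonicity of the $A_i'$ gives $\langle p^+-(\hat x,\hat w),v^+\rangle\ge\|z^+-\hat x\|^2$. Hence

$$(\gamma_j^2+2\gamma_j)\|z^+-\hat x\|^2+n\|w^+-\hat w\|^2\le\gamma_j^2\|z-\hat x\|^2+n\|w-\hat w\|^2.$$

Since $\gamma_j^2+2\gamma_j\ge\gamma_{j+1}^2$, the error after $m$ steps is at most

$$\frac{(\|t-\hat x\|^2+4n\|\hat w\|^2)^{1/2}}{m+1}.$$

Under (2), estimate (3) shows that $O(K(1+\|t-t^*\|^2))$ steps reach accuracy $1/K$. Jensen's inequality gives $N_s\|t^s-t^*\|^2\le P$, and $\sum_s1/N_s\le C$. By (21), the expected total is $O(K\log K)$. ∎

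## D Proof of Theorem 4

Let $K\ge16$, $h=K^{-1/4}$ and $\psi(x)=h^2x^2/(h^2+x^2)$. Then

$$\tfrac12\min\{x^2,h^2\}\le\psi(x)\le\min\{x^2,h^2\},\qquad |\psi'|\le h,\qquad |\psi''|\le2.$$

For $\vartheta\in[-1,1]$, both of the following operators belong to the stated class:

$$B_0(q)=q-\vartheta,\qquad B_1(q)=q-\vartheta+\psi(q-\vartheta).$$

**The two batch solutions.** Fix a transcript of queries $q_j$ and answers $r_j$, including the method's random seed. Put $\epsilon_j=r_j-B_0(q_j)$ and $\psi_j=\psi(q_j-\vartheta)$, with means $\bar\epsilon$ and $\bar\psi$. The batch solutions for this transcript satisfy $\bar z_0=\vartheta-\bar\epsilon$ and $B_1(\bar z_1)=\bar\psi-\bar\epsilon$. Since $B_1$ is $2$-Lipschitz,

$$|\bar z_1-\bar z_0|\ge\tfrac12(\bar\psi-\bar\epsilon^2).$$

The likelihood ratio of the two models is $\Lambda=\exp(\sum_j\psi_j\epsilon_j-\frac12\sum_j\psi_j^2)$. The triangle inequality gives

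$$\mathbb E_0|z-\bar z_0|+\mathbb E_1|z-\bar z_1|\ge\frac1{2K}\Big(\sum_j\mathbb E_0[\min\{1,\Lambda\}\psi_j]-1\Big).\tag{22}$$

We have $\sum_j\psi_j^2\le Kh^4=1$. Chebyshev's inequality therefore gives $\mathbb P_0(\Lambda<e^{-7/2})\le1/9$.

**The queries miss the zero.** Under $B_0$, the values $q_j-r_j$ are independent $N(\vartheta,1)$ variables. The query $q_j$ depends only on the first $j-1$ of them and the seed.

Put $\delta=1/(2\sqrt j)$ and $\pi(\vartheta)=\mathbb P_0(|q_j-\vartheta|<\delta/2)$. The laws of those observations at $\vartheta$ and $\vartheta+\delta$ differ by at most $0.2$ in total variation. The two events defining $\pi$ are disjoint, so $\pi(\vartheta)+\pi(\vartheta+\delta)\le1.2$. Integrating shows that the mean of $\pi$ over $[-1,1]$ is at most $0.6+0.2\delta\le0.7$.

Now draw $\vartheta$ uniformly from $[-1,1]$. For each $j\ge\sqrt K$, the events $\psi_j\ge1/(32j)$ and $\Lambda\ge e^{-7/2}$ hold together with probability at least $0.3-1/9$. The average over $\vartheta$ of the right side of (22) is therefore at least

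$$\frac1{2K}\Big(c_0\sum_{\sqrt K\le j\le K}\frac1j-1\Big)$$

for an absolute constant $c_0>0$. For large $K$ this is at least $2c\log K/K$. Hence, for some $\vartheta$, one of $B_0$ and $B_1$ gives the claimed bound. ∎
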